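# Sums of Three or More Concave-Convex Ratios Remain Hard with a Single Stationary Point

Claude

*Autonomous unpublished manuscript*

The difficulty of maximizing a sum of $p$ concave-convex ratios is usually attributed to local maxima that are not global. This paper shows that, for $p\ge 3$, the difficulty persists when there is only one stationary point. First, every randomized method that accesses the data through convex subproblems needs at least $(c/\varepsilon)^{p-1}-1$ of them to approximate the value of that point within relative error $\varepsilon$, where $c>0$ is an absolute constant. Up to this constant, the same number suffices to solve every instance globally. The hard instances have denominators that vary by a factor $e^{1/\varepsilon}$; when the factor is $e$, the lower bound has exponent $(p-1)/2$. Second, maximizing $1/x_1+1/x_2+x_3$ over an explicitly given polytope, under the promise of a single stationary point, is at least as hard as the promise version of Unique End of Potential Line. The same holds for quadratic programs with a Hessian of rank two. Finally, for $p=2$, the value of some local maximum can always be approximated with $O(\log(2/\varepsilon))$ subproblems.

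## 1. Introduction

This paper concerns the problem

$$\text{(P)}\qquad v=\max\ f(x)=\sum_{i=1}^{p}\frac{f_i(x)}{g_i(x)}\quad\text{s.t. } x\in X, \tag{1}$$

where $X\subset R^n$ is a nonempty polytope. The functions $f_i,g_i$ are continuously differentiable near $X$ and positive on $X$, with $f_i$ concave and $g_i$ convex on $X$. A point $x\in X$ is *stationary*, or a KKT point, if $\nabla f(x)^T(x'-x)\le 0$ for all $x'\in X$. We call an instance *unimodal* if it has exactly one stationary point. That point is then its only local maximum.

Global methods for (P) solve a sequence of convex programs inside a branch and bound search [1–3]. In particular, Zhou and Yang [3] write $f(x)=\max_u\Phi(x,u)$ with the biconcave function

$$\Phi(x,u)=\sum_{i=1}^p\Big[2u_i\sqrt{f_i(x)}-u_i^2g_i(x)\Big] \tag{2}$$

and branch on $u\in R^p$. The problem is NP-hard [4, 5], and for linear ratios and fixed $p$ it has approximation schemes [6, 7]. Local methods instead maximize $\Phi$ alternately in $x$ and $u$. This iteration is known as the quadratic transform [8]. Its limit points are stationary, and convergence rates are available near a strict local optimum [9]. A local optimum is commonly regarded as the realistic goal [10].

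The number of evaluations needed to make the gradient of a general smooth function small is studied in [11, 12]. Finding a KKT point is CLS-complete for functions given by circuits [13], for quadratic programs [14], and for quadratic programs with two negative eigenvalues [15]. These theorems allow many KKT points. Ahmadi and Hall [16] give hardness results for finding a critical point of a function without spurious critical points. Pardalos and Vavasis [17] asked about quadratic programs with a single local minimum, and this promise problem is listed as open in [14, Section 6].

We ask whether (P) becomes easier when a local solution is accepted, or when local and global solutions coincide. There are three results.

First, for $p\ge3$ it does not become easier in terms of convex subproblems. Unimodal instances need $(c/\varepsilon)^{p-1}-1$ of them, even with randomization (Theorem 5), while $(20/\varepsilon)^{p-1}$ solve every instance globally (Proposition 13). Here $\varepsilon$ is the relative error in the objective value, not the size of a gradient, and the range of the denominators is unrestricted. Theorem 5 also gives a lower bound for each restricted range.

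Second, in the Turing model, the promise version of Unique End of Potential Line [18] reduces in polynomial time to unimodal sums of three linear ratios. It also reduces to rank-two quadratic programs with exactly one KKT point (Theorem 12). The P-matrix linear complementarity problem and simple stochastic games reduce to that promise problem [18], and it is hard under cryptographic assumptions [19]. Unless it is solvable in polynomial time, the problem of Pardalos and Vavasis therefore has no polynomial time algorithm.

Finally, three ratios is the exact threshold. For $p=2$, logarithmically many subproblems approximate the value of a local maximum (Theorem 14).

Several ingredients are borrowed. Hiding a small peak is the classical argument of Nemirovski and Yudin [20]. Functions whose ascent follows a hidden path appear in [11, 19]. The folded description of the parabola comes from [21, 22], and the sparse digit encoding in Lemma 11 follows Matsui [4]. Giving a circuit an exponentially small weight is used in [14] and, in another setting, in [23].

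The paper is arranged as follows. Section 2 represents smooth functions as sums of ratios and constructs the unimodal function used in both lower bounds. Section 3 bounds the number of convex subproblems from below. Section 4 builds a linear relaxation and treats linear ratios. Section 5 gives the algorithms, and Section 6 concludes.

## 2. Equivalent Program

Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the $\ell_1$ norm, $a_+=\max\{a,0\}$, and $\mathbf 1=(1,\dots,1)$.

### 2.1. Sums of Ratios with a Prescribed Objective

Let $d=p-1$ and $L\ge1$. Consider a function $h$ with Lipschitz gradient near $[0,L]^d$. We call it *admissible* if, on this box, $h>-1$ and

$$\nabla^2h+\operatorname{diag}(\nabla h)\preceq\tfrac12 I\quad\text{almost everywhere.} \tag{3}$$

Put $X=[e^{-L},1]^d$ and $y_i=-\ln x_i$, and define

$$\begin{aligned} f_i&=x_i(1+y_i), & g_i&=x_i\quad(i\le d),\\ f_p&=dL+1-\textstyle\sum_i y_i+h(y), & g_p&=1.\end{aligned} \tag{4}$$

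**Proposition 1.** *For admissible $h$, (4) is an instance of (P) with $f(x)=d(L+1)+1+h(y)$. Its stationary points correspond to those of $h$ on $[0,L]^d$. Moreover, $f_p(x)+|x|^2/4$ is concave on $X$.*

*Proof.* Positivity and the formula for $f$ are immediate, and $f_i''=-1/x_i$ for $i\le d$. The Hessian of $f_p$ has entries

$$\frac{\partial_i\partial_jh+\delta_{ij}(\partial_ih-1)}{x_ix_j}.$$

By (3) and $x_i\le1$, it is at most $-I/2$. The map $x\mapsto y$ is a coordinatewise diffeomorphism of boxes, so it preserves stationarity. $\square$

### 2.2. A Function with One Stationary Point

Let $B=[0,M]^d$ and $t(z)=\frac1d\sum_i z_i$. Fix $c\in B$ with $t^*=t(c)\ge3$. A *route to $c$* is a polygonal curve $\pi:R\to R^d$ with $t(\pi(\tau))=\tau$ for all $\tau$, such that

$$\pi(\tau)=\tau\mathbf 1\ \ (\tau\le1),\qquad \pi(\tau)=c+(\tau-t^*)\mathbf 1\ \ (\tau\ge t^*-2),\qquad \pi([0,t^*+3])\subset B.$$

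Put $\gamma(\tau)=\int_{\tau-1/2}^{\tau+1/2}\pi$. This curve has a Lipschitz derivative. It satisfies $t(\gamma(\tau))=\tau$, $\gamma(0)=0$, $\gamma(t^*)=c$, and $\gamma([0,t^*+2])\subset B$.

Let $\chi$ equal $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $\chi(1+\sigma)=1-3\sigma^2+2\sigma^3$ for $0\le\sigma\le1$. Define

$$A(t)=\Big[2+2t-\tfrac12(t-t^*+1)_+^2\Big]\chi(t-t^*).$$

Then $A>0$ on $(-1,t^*+2)$, and $A=0$ afterwards. Also $A(t)=2+2t$ for $t\le t^*-1$. We have $A'(t)>1$ for $t<t^*$ and $A'(t)<1$ for $t>t^*$. With $t=t(z)$ and $q=|z-\gamma(t)|^2$, set

$$E(z)=A(t)(1-q)_+^2,\qquad h_\pi(z)=E(z)-t. \tag{5}$$

Thus $h_\pi$ increases towards the origin, except in a tube around the route.

**Lemma 2.** *The point $c$ is the only stationary point of $h_\pi$ on $B$. If $d=2$ and $|z-c|\le1/2$, then*

$$\nabla h_\pi(z)^T(c-z)\ge|z-c|^2/4. \tag{6}$$

*Proof.* We give a feasible ascent direction at each $z\in B\setminus\{c\}$.

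(i) Suppose $E(z)>0$ and $z\ne\gamma(t)$. The direction $\gamma(t)-z$ keeps $t$ constant and has derivative $4A(t)q(1-q)>0$.

(ii) Suppose $E(z)=0$. Then $\nabla E(z)=0$, because $E\ge0$ near $B$. Also $z\ne0$, because $E(0)=2$. The direction $-z$ has derivative $t>0$.

(iii) Suppose $E(z)>0$ and $z=\gamma(t)$. Move along $\gamma$ towards $c$. Since $h_\pi(\gamma(t))=A(t)-t$, the derivative is $|A'(t)-1|>0$.

A maximizer exists, so $c$ is stationary.

For (6), put $\tau=t-t^*$. Then $|z-c|^2=2\tau^2+q$, $A'(t)=1-\tau$, $A(t)\ge2$, and $q\le1/4$. Hence

$$\nabla h_\pi(z)^T(z-c)=-\tau+\tau(1-\tau)(1-q)^2-4Aq(1-q)\le-\tfrac9{16}\tau^2+2|\tau|q-6q,$$

which is at most $-|z-c|^2/4$. $\square$

## 3. Lower Bound for the Number of Convex Subproblems

The algorithm knows $X$ and positive lower and upper bounds for all $f_i,g_i$ on $X$. It learns everything else from subproblems.

**Definition 3.** A *subproblem* is specified by a compact convex set $C$ of points $\omega=(x,\alpha,\beta,\zeta)\in R^n\times R^p\times R^p\times R^k$, with $k$ arbitrary, and a continuous semistrictly quasiconcave function $\Psi$ on $C$. It is the program

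$$\max\ \Psi(\omega)\quad\text{s.t. }\ \omega\in C,\quad x\in X,\quad \alpha_i\le f_i(x),\quad \beta_i\ge g_i(x)\quad(i\le p). \tag{7}$$

The *reply* is either "infeasible" or the optimal $\omega$ of least norm, together with the values and gradients of all $f_i,g_i$ at its component $x$.

This covers evaluation at a point, maximization of one ratio under lower bounds on the others, maximization of $\Phi(\cdot,u)$, and the relaxations of [3].

Say that one point of $C$ is *better* than another if it has larger $\Psi$, or equal $\Psi$ and smaller norm. An interior point of a segment is always better than at least one endpoint.

**Lemma 4.** *Let $\rho>0$ and $0<a\le\rho^2/16$. Every subproblem has a center $x^0\in X$ with the following property. Put $D=\{x\in X:|x-x^0|\le\rho\}$. Among the instances (4) with admissible $h$ and $|h|\le a$ on $D$, the reply depends only on the restriction of $h$ to $D$.*

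*Proof.* Let $Y_h$ be the closed convex set defined by the constraints of (7) other than $\omega\in C$. Let $Y^+$ be this set for the constant function $h=a$. If $Y^+$ meets $C$, let $\omega^0$ be the reply for that instance. Otherwise let $\omega^0$ be a point of $Y^+$ nearest to $C$. The center $x^0$ is the first component of $\omega^0$.

Suppose $|h|\le a$ on $D$, and let $\omega'\in Y_h\cap C$ satisfy $|x'-x^0|\ge\rho$. Choose $\sigma$ with $\sigma|x'-x^0|=\rho/2$, and put $\omega''=(1-\sigma)\omega^0+\sigma\omega'$. By Proposition 1,

$$\begin{aligned} f_p(x'')&\ge(1-\sigma)f_p(x^0)+\sigma f_p(x')+\tfrac14\sigma(1-\sigma)|x'-x^0|^2\\ &\ge\alpha''_p+(1-\sigma)(\rho^2/8-2a)\ge\alpha''_p.\end{aligned}$$

The other constraints do not involve $h$, and $h\le a$ at $x''$. Therefore $\omega''\in Y_h\cap Y^+$.

Assume first that $Y^+$ misses $C$. No point of $Y_h\cap C$ lies over $D$, since it would belong to $Y^+$. No point lies elsewhere either, since $\omega''$ would be nearer to $C$ than $\omega^0$. So the reply is "infeasible".

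Assume next that $Y^+$ meets $C$. The reply for $h$ cannot be such a point $\omega'$, because $\omega''$ would be feasible for both instances and better than one of their replies. Thus the reply, if feasible, has $|x-x^0|<\rho$. If two functions agree on $D$, the reply for each is feasible for the other, and so the replies coincide. $\square$

**Theorem 5.** *Let $p\ge3$, $0<\varepsilon<1$, $L\ge1$, and $N=\min\{1/\varepsilon,\sqrt{L/\varepsilon}\}$. Let $T\ge0$ be an integer with*

$$T+1\le(N/15000)^{p-1}. \tag{8}$$

*For every randomized algorithm that solves at most $T$ subproblems, there is a unimodal instance (4) on which it returns a point with $f(x)\ge(1-\varepsilon)v$ with probability at most $1/2$. Each denominator of this instance varies by a factor of at most $e^L$.*

In particular, $N=1/\varepsilon$ for $L=1/\varepsilon$, and $N=\varepsilon^{-1/2}$ for $L=1$.

*Proof.* We hide a peak and connect it to the origin by a route that is too long to follow and too thin to find.

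*Step 1: the random route.* Put $K=2T+2$, and let $M$ be a sufficiently large multiple of $8K$. We use the coordinates $z=My/L\in B$. Choose $c^1,\dots,c^K$ independently and uniformly from $\{M/2+1,\dots,3M/4\}^d$. Put

$$\xi^0=0,\qquad \xi^j=c^j-t(c^j)\mathbf 1,\qquad t_j=\frac M4+\frac{jM}{8K}.$$

Let $\xi(\tau)$ interpolate the values $\xi(t_j)=\xi^j$ linearly and be constant on each side of $[t_0,t_K]$. All coordinates of $\xi$ are at most $M/4$ in absolute value. Hence $\pi(\tau)=\tau\mathbf 1+\xi(\tau)$ is a route to $c=c^K$. Its Lipschitz constant is at most $\sqrt d(1+4K)$, whatever $M$ is.

*Step 2: the peak.* Let $\nu(s)=\sqrt{1+s^2}-1$. This function is strictly convex, with $|\nu'|\le1$ and $\nu'^2\le2\nu$. Define $r>0$ by $\nu(r)=300\varepsilon L$. Since (8) gives $N\ge15000$,

$$r/L\le300\varepsilon+\sqrt{600\varepsilon/L}\le325/N<1/46.$$

Put $\bar c=Lc/M$, $H=d\nu(r)$, and

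$$S(y)=\sum_i\nu(y_i-\bar c_i),\qquad b(y)=\frac H{60}\Big(1-\frac{S(y)}H\Big)_+^3.$$

The entries of $\nabla b$ are at most $1/20$ in absolute value. Where $b>0$,

$$\nabla^2b\preceq\frac{|\nabla S|^2}{10H}I\preceq\frac15I.$$

So $\nabla^2b+\operatorname{diag}(\nabla b)\preceq I/4$. By Jensen's inequality, $b(y)>0$ implies $|y-\bar c|_1<dr$.

Let $\rho=Le^{-L}/M$, so that a ball of radius $\rho$ in $X$ maps into a unit ball in $B$. Let $a=\min\{\rho^2/16,\varepsilon/4\}$, and define

$$h(y)=\eta\,h_\pi(My/L)+b(y).$$

There are finitely many routes. We can therefore choose one $\eta>0$ such that, for all of them, $|\eta h_\pi|\le a$ on $B$ and $h$ is admissible.

*Step 3: unimodality.* Where $b=0$ we have $\nabla b=0$, and the directions of Lemma 2 still ascend. Where $b>0$ we have $|t-t^*|<M/46$, so $\gamma(t)=c+(t-t^*)\mathbf 1\in B$.

By Jensen's inequality, $\gamma(t)$ minimizes the strictly convex function $S$ on its level set of $t$. If $z\ne\gamma(t)$, the direction $\gamma(t)-z$ thus has positive derivative for $b$ and nonnegative derivative for $h_\pi$. If $z=\gamma(t)\ne c$, the direction $c-z$ has positive derivative for both. Hence the instance is unimodal.

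The peak has height $H/60=5\varepsilon dL$, and $v\le4dL$. At a point with $b=0$, therefore,

$$v-f(x)\ge5\varepsilon dL-2a>\varepsilon v.$$

A successful algorithm must return a point with $b>0$.

*Step 4: a reference run.* By averaging, it suffices to consider a deterministic algorithm on the random instance. We define a reference run in which the center $z^j\in B$ of subproblem $j$ depends only on $c^1,\dots,c^{2j-2}$. Let $D_j$ be the unit ball around $z^j$.

- If $t(z^j)\le t_{2j-1}$, reply as if $h=\eta h_\pi$ on $D_j$. For large $M$, this restriction depends only on $c^1,\dots,c^{2j}$.
- If $t(z^j)>t_{2j-1}$, reply as if $h=-\eta t$ on $D_j$.

By Lemma 4, these rules determine the replies. If no admissible function has the prescribed restriction, use any fixed reply. Let $z^{T+1}$ be the output of the reference run, and let $D_{T+1}$ be the unit ball around it.

The true run equals the reference run, and fails, unless one of two events occurs:

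(a) some $D_j$ with $j\le T+1$ contains a point with $b>0$;

(b) some $D_j$ with $j\le T$ and $t(z^j)>t_{2j-1}$ contains a point with $E>0$.

Every $z^j$ is independent of $c$. Event (a) for $D_j$ requires $|z^j-c|_1\le d(rM/L+1)$. The unit cubes around such integer points $c$ lie in an $\ell_1$ ball of radius $d(rM/L+2)$, whose volume is at most $(2e(rM/L+2))^d$. For large $M$, the probability of (a) is thus at most

$$(T+1)\Big(\frac{8er}L+\frac{16e}M\Big)^d\le(T+1)\Big(\frac{7100}N\Big)^d<\frac14.$$

Event (b) for $D_j$ requires $|\pi(t(z^j))-z^j|\le r_0$, where $r_0$ depends only on $d$ and $K$. Here $\xi(t(z^j))$ is a convex combination of at most two of $\xi^{2j-1},\dots,\xi^K$, all of which are independent of $z^j$. One of them, say $\xi^k$, has weight at least $1/2$.

Condition on all $c^l$ with $l\ne k$. The event then confines $c^k_1-c^k_2=\xi^k_1-\xi^k_2$ to an interval of length $8r_0$. This step needs $d\ge2$. The probability of (b) is at most $4T(8r_0+1)/M$, which is below $1/4$ for large $M$. $\square$

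## 4. Relaxation Problem and Linear Ratios

We now give the algorithm all the data explicitly. The function (5) is first represented approximately by a small linear system. The approximation error could create additional stationary points near the maximum, so a second, exact system is added to remove them. In this section $Q=[0,1]^2$.

### 4.1. Linear Relaxation of a Smooth Function

**Definition 6.** A *smooth program* has inputs $s_1,s_2$ and a list of instructions. Each instruction forms $k_1y+k_0$ with rational $k_0,k_1$, or $(y+y')/2$, or $y_+^2$, from earlier values $y,y'$. Its description includes a bound, in binary, on the absolute values that occur for $s\in Q$.

Smooth programs can multiply, since $y^2=y_+^2+(-y)_+^2$ and $4yy'=(y+y')^2-(y-y')^2$.

**Lemma 7.** *From a smooth program for a function $h$, one can compute in polynomial time a rational $\eta_0>0$ with the following property. For rational $\eta\in(0,\eta_0]$ and $\delta>0$, one can construct in polynomial time a polytope $P_1$, whose coordinates include $s\in Q$ and $\tau$, such that*

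*(i) every $s\in Q$ occurs in $P_1$ with $|s|^2-\tau=\eta h(s)$;*

*(ii) every point of $P_1$ satisfies $|s|^2-\tau\le\eta h(s)+\delta$.*

*Proof.* After dividing by the given bound and rescaling $\eta$, we may assume that all values lie in $[-1,1]$. Choose $k$ with $\delta_0=4^{-k}\le\delta/3$.

Write $\beta\succeq\alpha^2$ for the following linear system, with new auxiliary variables at each use:

$$\begin{gathered}\alpha_0=\alpha,\quad\beta_0=\beta,\qquad -1\le\alpha_j\le1,\quad 0\le\beta_j\le1\quad(j\le k),\\ \alpha_{j+1}\ge2|\alpha_j|-1,\qquad 4\beta_j=\beta_{j+1}+2\alpha_{j+1}+1\quad(j<k).\end{gathered}$$

It is solvable when $|\alpha|\le1$ and $\beta=\alpha^2$: take $\alpha_{j+1}=2|\alpha_j|-1$ and $\beta_j=\alpha_j^2$. Every solution has $4(\beta_j-\alpha_j^2)\ge\beta_{j+1}-\alpha_{j+1}^2$, and hence $\beta\ge\alpha^2-\delta_0$.

For a variable $\sigma\in[1,2]$, write $\beta\succeq\alpha^2/\sigma$ for the same system with all constant terms multiplied by $\sigma$. It is solvable when $|\alpha|\le\sigma$ and $\beta=\alpha^2/\sigma$. By the identity behind (2), it implies

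$$\beta\ge2u\alpha-u^2\sigma-2\delta_0\quad\text{for all }u\in R. \tag{9}$$

Give each value of the program two variables $y\in[-1,1]$ and $Y\in[0,1]$, where $Y$ stands for $y^2$. For the inputs impose $s\in Q$ and $S_j\succeq s_j^2$. The variables $(w,W)$ of a new value are constrained as follows.

- Affine instruction: $w=k_1y+k_0$ and $W=k_1^2Y+2k_1k_0y+k_0^2$.
- Average: $w=(y+y')/2$ and $(Y+Y')/2-W\succeq((y-y')/2)^2$.
- Instruction $y_+^2$: with new variables $a,a',w',w_3\in[0,1]$,

$$\begin{gathered} y=a-a',\qquad Y=w+w',\qquad w\succeq a^2,\qquad w'\succeq a'^2,\\ 2w-w_3\succeq\frac{(2a-w)^2}{2-a},\qquad 2w-W\succeq\frac{(2a-w_3)^2}{2-w}.\end{gathered} \tag{10}$$

The true values and their squares are feasible. In (10), take $a=y_+$, $a'=(-y)_+$, and $w_3=a^3$.

For an arbitrary feasible point put $\Delta=S_1+S_2-|s|^2+3\delta_0$, so that $\Delta\ge\delta_0$. Let $y(s)$ denote the true value corresponding to $y$. We prove by induction that

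$$Y-y^2\le K\Delta,\qquad|y-y(s)|\le K\Delta. \tag{11}$$

For the inputs, $K=1$ works. An affine instruction multiplies $K$ by at most $\max\{1,k_1^2\}$, and an average multiplies it by at most $2$.

For (10), put $e=w-a^2$. Since $Y-y^2=e+(w'-a'^2)+2aa'$, we have $e\le2K\Delta$. Applying (9) with $u=a$ to the last two constraints gives

$$w_3\le a^3+2(1+a)e+2\delta_0,\qquad W\le2e+2aw_3-a^2w+2\delta_0.$$

Together with $w^2\ge a^4+2a^2e$, these yield

$$W-w^2\le(2+4a+a^2)e+6\delta_0\le20K\Delta.$$

Also $a\ge y_+$ and $a'\ge(-y)_+$, so

$$y_+^2-\delta_0\le w\le y_+^2+(Y-y^2)+\delta_0.$$

Hence $|w-w(s)|\le4K\Delta$. This proves (11), with a final $K$ of polynomial bit length that does not depend on $\delta$.

Let $y$ be the output variable. Set $\eta_0=1/K$ and $\tau=S_1+S_2-\eta y$. The true values give (i). By (11),

$$|s|^2-\tau=3\delta_0-\Delta+\eta y\le\eta h(s)+\delta,$$

which is (ii). $\square$

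**Lemma 8.** *Suppose that $H$ can be evaluated in polynomial time at rational points. Suppose also that $|H|$ and the Lipschitz constant of $\nabla H$ on $[-1,2]^2$ are at most $\Lambda\ge1$. Given rational $\mu>0$, one can construct in polynomial time a smooth program for a function $\tilde H$ with $|\nabla\tilde H-\nabla H|\le\mu$ on $Q$. On $Q$, both $|\tilde H|$ and the Lipschitz constant of $\nabla\tilde H$ are $O(\Lambda)$.*

*Proof.* The quadratic B-spline

$$\beta(t)=\tfrac12\Big[(t+\tfrac32)_+^2-3(t+\tfrac12)_+^2+3(t-\tfrac12)_+^2-(t-\tfrac32)_+^2\Big]$$

is even and supported on $[-3/2,3/2]$. Its integer translates reproduce affine functions. For $N=2^J$, let $H_k$ be $H(k/N)$ rounded to a multiple of $N^{-2}$, and put

$$\tilde H(s)=\sum_{k\in Z^2}H_k\,\beta(Ns_1-k_1)\,\beta(Ns_2-k_2).$$

After subtracting the tangent plane of $H$ at $s$, the coefficients that matter at $s$ are $O(\Lambda/N^2)$. So the gradient error is $O(\Lambda/N)$, and the second derivatives are $O(\Lambda)$. Choose $N$ accordingly.

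To compute $\tilde H$, split the sum into the 16 classes of $k$ modulo 4. Fix one coordinate $s$ and its residue $r\in\{0,1,2,3\}$. Put $\sigma=(Ns-r+6)/4\in[0,N]$. Only $k=r-4+4\lfloor\sigma\rfloor$ can contribute, and its weight is $\beta(4(\sigma-\lfloor\sigma\rfloor)-2)$.

The function $\vartheta(t)=32[(t+\frac18)_+^2-2t_+^2+(t-\frac18)_+^2]$ rises from 0 to 1 on $[-1/8,1/8]$. Starting with $\sigma_J=\sigma$, compute

$$b_i=\vartheta(\sigma_{i+1}-2^i),\qquad\sigma_i=(2b_i-1)(\sigma_{i+1}-2^i)\in[0,2^i],\qquad i=J-1,\dots,0.$$

If $\sigma$ has distance at least $1/8$ from the integers, all $b_i$ are Boolean and $\sigma_i=|\sigma_{i+1}-2^i|$. The bits then determine $\lfloor\sigma\rfloor$, and the weight is $\beta(4\sigma_0-2)$. Otherwise every $\sigma_i$ is within $1/8$ of an integer, and both the weight and $\beta(4\sigma_0-2)$ vanish.

A Boolean circuit of polynomial size computes $H_k$ from the bits of the two coordinates. Implement its NAND gates as $1-bb'$, which keeps all gate values in $[0,1]$. Multiplying the result by the two weights gives the sum over the class for every $s\in Q$. $\square$

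### 4.2. Encoding a Line

**Definition 9.** An instance of LINE consists of Boolean circuits that recognize a set $\{0=\ell^0<\ell^1<\dots<\ell^*\}\subset\{0,1\}^m$, ordered lexicographically. For each member, the circuits also return its successor and predecessor in the set, or report that there is none. The circuits are promised to be correct, and the task is to find $\ell^*$.

This is the promise version of Unique End of Potential Line [18], with each vertex prefixed by its potential. We assume $m\ge2$ and put

$$M=8^{m+1},\qquad \bar c=\Big(\frac{10}M+\sum_{k=1}^m8^{-k}\ell^*_k\Big)(1,1).$$

**Lemma 10.** *An instance of LINE defines a function $H$ that satisfies the hypotheses of Lemma 8 with $\Lambda=2^{O(m)}$. There is a number $\mu_0=2^{-O(m)}$ such that, for $s\in Q$,*

*(i) $\nabla H(s)^T(\bar c-s)\ge|s-\bar c|^2$ if $|s-\bar c|\le1/(2M)$;*

*(ii) $\max_{s'\in Q}\nabla H(s)^T(s'-s)\ge\mu_0$ if $|s-\bar c|\ge1/(2M)$.*

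*Proof.* Let $n(\ell)=8+M\sum_k8^{-k}\ell_k$. The route $\pi$ follows the diagonal up to $(8,8)$. For consecutive members $\ell,\ell'$, it runs horizontally from $(n(\ell),n(\ell))$ to $(n(\ell'),n(\ell))$, and then vertically back to the diagonal. After $\ell^*$ it stays on the diagonal. This is a route to $c=M\bar c$, with $t^*=n(\ell^*)+2$. Put $H(s)=h_\pi(Ms)$. The bound on $\Lambda$ follows from (5), and (i) follows from (6).

To evaluate $h_\pi(z)$, only the parts of the route near $z$ are needed. A horizontal segment at height $n(\ell)$ is determined by $\ell$ and its successor. A vertical segment at abscissa $n(\ell)$ is determined by $\ell$ and its predecessor. The final ray and the value $t^*$ matter only near $(n(\ell^*),n(\ell^*))$. It is therefore enough to inspect the boundedly many strings $\ell$ with $n(\ell)$ within 10 of $z_1$ or $z_2$.

For (ii), divide $B$ into the closed pieces given by $k/2\le t\le(k+1)/2$ together with $q\le1$ or $q\ge1$. On each piece, $\nabla h_\pi$ is polynomial of bounded degree, with coefficients of $O(m)$ bits. By Lemma 2 and compactness, the left side of (ii) has a positive minimum on each nonempty intersection of a piece with $\{|z-c|\ge1/2\}$.

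This minimum is defined by a first-order formula over the reals with boundedly many variables and polynomials, of bounded degree and with $O(m)$-bit coefficients. By quantifier elimination [24, Chapter 14], it is a root of a nonzero integer polynomial of bounded degree with $O(m)$-bit coefficients. It is therefore at least $2^{-O(m)}$, with an absolute implied constant. $\square$

**Lemma 11.** *From an instance of LINE one can compute in polynomial time a rational $\kappa\in(0,1)$ with the following property. For rational $\rho\in(0,1)$, one can construct in polynomial time a polytope $P_2$, whose coordinates include $s\in Q$, $\tau$, and $\xi\in[0,1]^m$, on which*

$$|s|^2-\tau\le\rho^2-\kappa|\xi-\ell^*|_1,\qquad|s-\bar c|\le|\xi-\ell^*|_1. \tag{12}$$

*Exactly one point $\omega^*\in P_2$ has $\xi=\ell^*$, and there $s=\bar c$ and $|s|^2-\tau=\rho^2$.*

*Proof.* Take a circuit with $G$ AND and NOT gates that accepts only $\ell^*$, the member without a successor. Give it inputs $\xi$. Relax NOT by $w=1-y$, and relax AND by

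$$\max\{0,y+y'-1\}\le w\le\min\{y,y'\}.$$

Require the output to equal 1. For $k<l$, add a relaxed AND gate $\xi_{kl}$ of $\xi_k$ and $\xi_l$. Define

$$\begin{gathered}\sigma=\sum_k8^{-k}\xi_k,\qquad\Sigma=\sum_k8^{-2k}\xi_k+2\sum_{k<l}8^{-k-l}\xi_{kl},\\ s_1=s_2=\frac{10}M+\sigma,\qquad\tau=2\Big(\frac{100}{M^2}+\frac{20\sigma}M+\Sigma\Big)-\rho^2.\end{gathered}$$

Then $|s|^2-\tau=\rho^2-2(\Sigma-\sigma^2)$. A Boolean $\xi$ determines all variables and gives $\Sigma=\sigma^2$. This proves the last assertion. The second inequality in (12) is clear.

Put $\phi_k=\min\{\xi_k,1-\xi_k\}$ and $\phi=\sum_k\phi_k$. We have $\xi_k(1-\xi_k)\ge\phi_k/2$ and $\xi_{kl}-\xi_k\xi_l\ge-\phi_k$. Hence

$$\Sigma-\sigma^2\ge\sum_k8^{-2k}\phi_k\Big(\frac12-\frac27\Big)\ge\frac3{14}8^{-2m}\phi.$$

Let $\bar\xi$ be a Boolean vector nearest to $\xi$. By induction, each gate variable differs from its Boolean value at $\bar\xi$ by at most $2^G\phi$. Thus either $\bar\xi=\ell^*$ or $2^G\phi\ge1$. In both cases $|\xi-\ell^*|_1\le m2^G\phi$. So (12) holds with $\kappa=8^{-2m}2^{-G}/(3m)$. $\square$

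### 4.3. Hardness

**Theorem 12.** *From an instance of LINE one can construct in polynomial time*

*(a) a unimodal instance of (P) with objective $1/x_1+1/x_2+x_3$, and a rational $\varepsilon>0$, such that every feasible point with $f(x)\ge(1-\varepsilon)v$ yields $\ell^*$;*

*(b) a quadratic program $\max\{s_1^2+s_2^2-\tau\}$ over a polytope, which has exactly one KKT point, and this point yields $\ell^*$.*

*Both polytopes are given by explicit rational linear inequalities.*

*Proof.* *Step 1: construction.* Put $\rho=\min\{\kappa/10,1/(4M)\}$ and $\mu=\min\{\mu_0,\rho^2/4\}$. Apply Lemma 8, with accuracy $\mu/3$, to the function of Lemma 10. For every $s\in Q$ with $|s-\bar c|\ge\rho/2$, there is then $s^+\in Q$ with

$$\nabla\tilde H(s)^T(s^+-s)\ge\mu/2,\qquad\text{where }s^+=\bar c\text{ if }|s-\bar c|\le2\rho. \tag{13}$$

Let $\Lambda\ge1$ now bound $|\tilde H|$ and the Lipschitz constant of $\nabla\tilde H$ on $Q$. Choose

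$$\eta=\min\Big\{\eta_0,\frac{\rho^2}{32\Lambda}\Big\},\qquad\delta=\min\Big\{\frac{(\eta\mu)^2}{200},\frac{\rho^2}{32M}\Big\}.$$

In particular $\eta\Lambda+\delta\le\rho^2/16$. Let $P_1$ come from Lemma 7 for $\tilde H$, and let $P_2$ come from Lemma 11.

Following Balas [25], let $P$ consist of the triples $(\theta,\theta\omega^{(1)},(1-\theta)\omega^{(2)})$ with $0\le\theta\le1$ and $\omega^{(j)}\in P_j$. It is described by multiplying the right sides of the two systems by $\theta$ and $1-\theta$. Add the coordinates

$$(s,\tau)=\theta(s^{(1)},\tau^{(1)})+(1-\theta)(s^{(2)},\tau^{(2)}).$$

For $0\le\lambda\le\delta/3$, consider the maximization over $P$ of

$$F_\lambda=\sum_{j=1}^2\frac{s_j^2}{1+\lambda s_j}-\tau.$$

We claim that its only stationary point is $(0,0,\omega^*)$.

Take any stationary point, and write the gradient of $F_\lambda$ in $(s,\tau)$ as $(2u,-1)$. Then $|u-s|\le3\lambda\le\delta$. The point maximizes over $P$ the affine function

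$$\psi(s',\tau')=2u^Ts'-\tau'-|u|^2=|s'|^2-\tau'-|s'-u|^2.$$

Let $V$ be the maximum. Each $\omega^{(j)}$ with positive weight attains $V$. By Lemma 7(i) at $s$, we have $V\ge-\rho^2/16$.

*Step 2: if $\theta<1$, then $\omega^{(2)}=\omega^*$ and $|u-\bar c|\le1.2\rho$.* By (12),

$$\kappa|s^{(2)}-\bar c|+|s^{(2)}-u|^2\le\rho^2-V\le\tfrac{17}{16}\rho^2.$$

Hence $|u-\bar c|\le1.2\rho<\kappa/2$. Using (12) again,

$$\psi(\omega^{(2)})\le\psi(\omega^*)-(\kappa-2|u-\bar c|)\,|\xi-\ell^*|_1.$$

Since $\omega^{(2)}$ attains the maximum, $\xi=\ell^*$.

*Step 3: $\theta=0$.* Suppose $\theta>0$. By Lemma 7(ii),

$$V\le\eta\tilde H(s^{(1)})+\delta-|s^{(1)}-u|^2. \tag{14}$$

This gives $V\le\rho^2/16$ and $|s^{(1)}-u|\le0.36\rho$. From $\rho^2-|\bar c-u|^2=\psi(\omega^*)\le V$ we get $|\bar c-u|\ge0.96\rho$. Thus $|s^{(1)}-\bar c|\ge\rho/2$, and (13) supplies a direction $e=s^+-s^{(1)}$ at $s^{(1)}$.

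If $\theta=1$, then $s^{(1)}=s$. If $\theta<1$, then Step 2 gives $|s^{(1)}-\bar c|\le2\rho$, so $s^+=\bar c$ and $s^{(1)}-s=-(1-\theta)e$. In both cases $(s^{(1)}-s)^Te\le0$, and therefore $(s^{(1)}-u)^Te\le\sqrt2\,\delta$.

For $0\le\alpha\le1$, Lemma 7(i) gives a point of $P_1$ over $s^{(1)}+\alpha e$. Its value of $\psi$ is at most $V$. Comparing with (14) and using $|e|^2\le2$, we obtain

$$\eta\Big(\frac{\alpha\mu}2-\Lambda\alpha^2\Big)\le\delta+2\sqrt2\,\alpha\delta+2\alpha^2.$$

Hence $\alpha\eta\mu/2\le3\alpha^2+4\delta$. At $\alpha=\eta\mu/12$ this reads $(\eta\mu)^2\le192\delta$, contrary to the choice of $\delta$.

Steps 2 and 3 prove the claim, because a stationary point exists. Taking $\lambda=0$ proves (b).

*Step 4: the ratios.* Take $\lambda=\delta/3$, and add the positive coordinates

$$x_1=1+\lambda s_1,\qquad x_2=1+\lambda s_2,\qquad x_3=1+\lambda(s_1+s_2)-\lambda^2\tau.$$

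Then $1/x_1+1/x_2+x_3=3+\lambda^2F_\lambda$, so the instance is unimodal.

Put $\varepsilon=\lambda^3/4$. We have $v\le4$ and $0\le F_0-F_\lambda\le2\lambda$. A point with $f(x)\ge(1-\varepsilon)v$ therefore has $F_0\ge\rho^2-\delta$. By the convexity of $F_0$, Lemma 7(ii), and (12),

$$\tfrac{15}{16}\rho^2\theta+(1-\theta)\kappa|s^{(2)}-\bar c|\le\delta.$$

It follows that $|s-\bar c|\le2\delta/\rho^2<1/(2M)$. Rounding $Ms_1$ gives the integer $M\bar c_1$, and hence $\ell^*$. $\square$

Splitting $x_3$ into $p-2$ equal terms extends (a) to every fixed $p\ge3$.

## 5. Algorithms and Convergence

Write $r_i=f_i/g_i$ and $\bar r=\max_i\max_X r_i$. The number $\bar r$ is found with $p$ subproblems, and $\bar r\le v\le p\bar r$.

### 5.1. Any Number of Ratios

The following is the standard grid argument, as in [6, 7]. We include it to compare constants.

**Proposition 13.** *For $p\ge2$ and $0<\varepsilon<1$, at most $(20/\varepsilon)^{p-1}$ subproblems give a point with $f(x)\ge(1-\varepsilon)v$ on every instance.*

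*Proof.* For each $V=2^j\bar r$ with $0\le j\le\lceil\log_2p\rceil$, put $\Delta=\varepsilon V/(2d)$. For each $t\in\Delta Z_+^d$ with $\sum_i t_i\le V$, maximize $r_p$ subject to $r_i\ge t_i$ for $i\le d$. Return the best point found.

One of the values $V$ lies in $[v,2v)$. For this value, rounding down the first $d$ ratios of an optimal solution loses at most $d\Delta\le\varepsilon v$. Each grid has at most $(e(2/\varepsilon+1))^d\le(9/\varepsilon)^d$ points, and there are at most $p\le2^d$ grids. The total is at most $2^d+(18/\varepsilon)^d\le(20/\varepsilon)^d$. $\square$

### 5.2. Two Ratios

Number the ratios so that $\bar r=\max_X r_2$. Define

$$\varphi(t)=t+\max\{r_2(x):x\in X,\ r_1(x)\ge t\},$$

with value $-\infty$ when the constraint cannot be met. Each value costs at most one subproblem. The algorithm is a three-point bracketing search.

*Step 0.* Put $N=\lceil2/\varepsilon\rceil$, $\Delta=\bar r/N$, and $(i,j,k)=(-1,0,N+1)$.

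*Step 1.* If $k-i=2$, return a maximizer in the definition of $\varphi(j\Delta)$.

*Step 2.* Let $l$ be an integer nearest to the midpoint of the longer of $[i,j]$ and $[j,k]$. If $\varphi(l\Delta)>\varphi(j\Delta)$, that interval becomes the bracket, with middle point $l$. Otherwise $l$ replaces the outer endpoint on its side. Go to Step 1.

**Theorem 14.** *For $p=2$, the algorithm solves $O(\log(2/\varepsilon))$ subproblems and returns $x$ with $f(x)\ge(1-\varepsilon)f(x^*)$ for some local maximum $x^*$. For rational linear ratios, it runs in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Throughout, $\varphi(j\Delta)\ge\max\{\varphi(i\Delta),\varphi(k\Delta),\bar r\}$. Each pass either removes about half of the longer side or leaves a balanced bracket. Two passes therefore shorten the bracket by a constant factor, and there are $O(\log N)$ passes.

The function $\varphi$ is upper semicontinuous. By the invariant, it attains its maximum over the final interval $[(j-1)\Delta,(j+1)\Delta]$ at an interior point $t'$. Let $x^*$ be a maximizer in the definition of $\varphi(t')$. Then $r_1(x^*)=t'$, since otherwise $\varphi$ would increase to the right of $t'$. For $x'$ near $x^*$,

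$$f(x')\le\varphi(r_1(x'))\le\varphi(t')=f(x^*).$$

So $x^*$ is a local maximum, and $f(x^*)\ge\bar r$. Since $\varphi(t)-t$ is nonincreasing,

$$f(x^*)\le\varphi((j-1)\Delta)+2\Delta\le f(x)+\varepsilon\bar r\le f(x)+\varepsilon f(x^*).$$

For linear ratios, each subproblem is a linear program of polynomial size after the Charnes–Cooper substitution. $\square$

**Corollary 15.** *Let $0<\varepsilon<1$, and consider the following tasks, each to be completed with probability at least $2/3$.*

*(i) On a unimodal instance, find $x$ with $f(x)\ge(1-\varepsilon)v$.*

*(ii) On any instance, find $x$ with $f(x)\ge(1-\varepsilon)f(x^*)$ for some stationary point $x^*$.*

*(iii) On any instance, find $x$ with $f(x)\ge(1-\varepsilon)v$.*

*For $p\ge3$, the least worst-case number of subproblems for each task lies between $(15000\,\varepsilon)^{-(p-1)}-1$ and $(20/\varepsilon)^{p-1}$. For $p=2$, tasks (i) and (ii) need only $O(\log(2/\varepsilon))$ subproblems.*

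*Proof.* A method for (iii) solves (ii), and a method for (ii) solves (i). Apply Theorem 5 with $L=1/\varepsilon$, Proposition 13, and Theorem 14. $\square$

## 6. Conclusion

For three or more ratios, the worst-case cost of (P) does not come from competing local maxima. On a unimodal instance, alternating maximization of (2) converges to the global solution from every starting point, since all its limit points are stationary. Even so, no method based on the subproblems (7) can guarantee a relative error of smaller order than $T^{-1/(p-1)}$ after $T$ subproblems. Exhaustive search attains that order. For explicitly given linear ratios, unimodality gives no algorithm polynomial in the input length and $\log(1/\varepsilon)$, unless LINE can be solved in polynomial time. For two ratios, unimodality makes the problem easy in both models.

Theorem 5 concerns the objective value. Its instances have very small gradients on most of the feasible set, and it does not determine the cost of reaching a small stationarity residual. Theorem 12 proves hardness only. Whether unimodal sums of ratios in turn reduce to LINE remains open.

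## References

[1] H. P. Benson, "Global optimization algorithm for the nonlinear sum of ratios problem," *Journal of Optimization Theory and Applications*, vol. 112, pp. 1–29, 2002.

[2] H. P. Benson, "On the global optimization of sums of linear fractional functions over a convex set," *Journal of Optimization Theory and Applications*, vol. 121, pp. 19–39, 2004.

[3] X. Zhou and J. Yang, "Global optimization for the sum of concave-convex ratios problem," *Journal of Applied Mathematics*, vol. 2014, Article ID 879739, 2014.

[4] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization*, vol. 9, pp. 113–119, 1996.

[5] R. W. Freund and F. Jarre, "Solving the sum-of-ratios problem by an interior-point method," *Journal of Global Optimization*, vol. 19, pp. 83–102, 2001.

[6] D. Depetrini and M. Locatelli, "Approximation of linear fractional-multiplicative problems," *Mathematical Programming*, vol. 128, pp. 437–443, 2011.

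[7] S. Mittal and A. S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope," *Mathematical Programming*, vol. 141, pp. 103–120, 2013.

[8] K. Shen and W. Yu, "Fractional programming for communication systems, Part I: power control and beamforming," *IEEE Transactions on Signal Processing*, vol. 66, pp. 2616–2630, 2018.

[9] K. Shen, Z. Zhao, Y. Chen, Z. Zhang, and H. V. Cheng, "Accelerating quadratic transform and WMMSE," arXiv:2312.05726, 2023.

[10] K. Shen and W. Yu, "Quadratic transform for fractional programming in signal processing and machine learning," arXiv:2503.09977, 2025.

[11] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM Journal on Optimization*, vol. 3, pp. 60–80, 1993.

[12] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," arXiv:2310.09157, 2023.

[13] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS," arXiv:2011.01929, 2020.

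[14] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," arXiv:2311.13738; preliminary version in STOC 2024.

[15] "The computational landscape of constrained cubic regularization and quadratic programming," arXiv:2612.28880, 2026.

[16] A. A. Ahmadi and G. Hall, "On approximate computation of critical points," arXiv:2601.21917, 2026.

[17] P. M. Pardalos and S. A. Vavasis, "Open questions in complexity theory for numerical optimization," *Mathematical Programming*, vol. 57, pp. 337–339, 1992.

[18] J. Fearnley, S. Gordon, R. Mehta, and R. Savani, "Unique end of potential line," *Journal of Computer and System Sciences*, vol. 114, pp. 1–35, 2020.

[19] P. Hubáček and E. Yogev, "Hardness of continuous local search: query complexity and cryptographic lower bounds," *SIAM Journal on Computing*, vol. 49, pp. 1128–1172, 2020.

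[20] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[21] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research*, vol. 26, pp. 193–205, 2001.

[22] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, pp. 103–114, 2017.

[23] P. Hrubeš, "On ε-sensitive monotone computations," *Computational Complexity*, vol. 29, 2020.

[24] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.

[25] E. Balas, "Disjunctive programming: properties of the convex hull of feasible points," *Discrete Applied Mathematics*, vol. 89, pp. 3–44, 1998.
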